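# A Short Proof That Selection Bias Can Imitate Causation and Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper described three causal networks that contain hidden variables and a selection variable. He showed that each has the same d-separation relationships among its four measured variables as a network without selection. His proof used a computer program to compare 256 relationships for each pair. This paper proves the theorem in one paragraph from the definition of d-separation. We also give a short proof of his companion result on detecting selection. Finally, we extend the main argument to larger networks, for any arc whose tail, and every ancestor of whose tail, has at most one parent.

## Introduction

Patterns of independence in observational data can reveal causal structure. When the data describe only a selected part of a population, however, a pattern that suggests causation may have another source. Cooper [2] made this precise. He exhibited networks with selection that imitate a direct effect of $x$ on $y$, a direct effect of $y$ on $x$, and a hidden common cause of $x$ and $y$. His Theorem 4 states that no d-separation relationship among the measured variables exposes any of these imitations. We take this to be the main theorem of [2]; it is the result there that was proved by computer search.

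Researchers have since developed general theories of hidden variables and selection [1, 4, 6, 7], which offer other routes to results of this kind. We show that Cooper's theorem needs neither a search nor a general theory. All six of its networks are chains, and only two nodes of each chain can ever block a path. The proof consists of looking at those two nodes.

We first fix the definitions and prove the theorem. The two sections that follow the proof treat the detection of selection and larger networks. The main proof does not depend on them.

## Networks and d-Separation

A *network structure* is a finite directed acyclic graph. A *path* is a sequence of distinct nodes in which consecutive nodes are joined by an arc in either direction. An interior node of a path is a *collider* on it if both adjoining arcs of the path point to that node. Otherwise it is a *noncollider*.

We use Pearl's criterion [5]. Given a conditioning set $V$, an interior node *blocks* a path if either

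1. it is a noncollider and belongs to $V$, or
2. it is a collider, and neither it nor any of its descendants belongs to $V$.

For disjoint sets $T$, $U$, and $V$, we say that $V$ *d-separates* $T$ from $U$ if every path from a node of $T$ to a node of $U$ is blocked.

The measured variables are $w$, $x$, $y$, and $z$. The variables $h$, $h_1$, and $h_2$ are hidden, so they are never conditioned on. The variable $s$ records selection into the database, so it is always conditioned on when it is present.

## Selection That d-Separation Cannot Detect

Table 1 lists the networks in Cooper's theorem.<sup>1</sup>

*Table 1.* Three pairs of network structures.

| $i$ | $G_i$ (without selection) | $G_i'$ (with selection) |
|---|---|---|
| 1 | $w \to x \to y \leftarrow z$ | $w \to x \to s \leftarrow h \to y \leftarrow z$ |
| 2 | $w \to x \leftarrow y \leftarrow z$ | $w \to x \leftarrow h \to s \leftarrow y \leftarrow z$ |
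| 3 | $w \to x \leftarrow h \to y \leftarrow z$ | $w \to x \leftarrow h_1 \to s \leftarrow h_2 \to y \leftarrow z$ |

Key: $G_i$ is structure $i+1$ in Table 1 of [2], and $G_i'$ is structure $i$ in Table 3 of [2].

Richardson and Spirtes [6] show how to convert a network with hidden and selection variables into an ancestral graph that has the same separation relationships. One could prove Cooper's theorem by invoking their result and converting each network. For the first two pairs the resulting graphs differ, so a further equivalence argument is needed. Koster [4] removes hidden and conditioned nodes by local operations, which again requires a theorem that the operations preserve separation. Carey et al. [1] study the finer question of which networks yield the same observational and interventional distributions.

In the current paper we compare the paths directly. The idea that equivalence is governed by the positions of colliders goes back to Verma and Pearl [8], although we use none of their results. We know of no published hand proof of Cooper's theorem, but an argument as elementary as the following may well have been noticed by others.

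**Theorem 1** (Theorem 4 of [2])**.** Let $i \in \{1,2,3\}$, and let $T$, $U$, and $V$ be disjoint subsets of $\{w,x,y,z\}$. Then $V$ d-separates $T$ from $U$ in $G_i$ if and only if $V \cup \{s\}$ d-separates $T$ from $U$ in $G_i'$. Hence d-separation relationships among the measured variables cannot distinguish $G_i$ from $G_i'$.

**Proof** Both graphs are chains that visit $w,x,y,z$ in that order, so any two measured nodes are joined by exactly one path, which passes through the same measured nodes in both graphs. Only $x$ or $y$ can block this path, because a hidden node is a noncollider that is not conditioned on, and $s$ is a collider that is conditioned on. Each of $x$ and $y$ is either a noncollider in both chains or a childless collider in both chains. In the first case it blocks a path through it exactly when it is in $V$, and in the second case exactly when it is not in $V$. Thus the path is blocked in one graph if and only if it is blocked in the other. $\square$

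Each measured variable can be placed in $T$, in $U$, in $V$, or in none of them. Theorem 1 therefore covers all $4^4 = 256$ relationships checked in [2].

The proof also tells us which relationships hold. Let $K$ be the set of those nodes among $x$ and $y$ that have two parents, so that $K$ is $\{y\}$, $\{x\}$, and $\{x,y\}$ for the three pairs respectively. Two measured nodes outside $V$ are d-separated exactly when some node strictly between them in the order $w,x,y,z$ belongs to exactly one of $V$ and $K$.

---

<sup>1</sup> The drawings in Tables 2 and 3 of [2] were missing from our copy, so we took those structures from the accompanying prose. The prose describes $G_1'$ explicitly, describes $G_3'$ as separate hidden causes with selection, and makes $x$ and $y$ the causes of $s$ for Table 2. We take $G_2'$ to be the mirror image of $G_1'$. The rule stated after Theorem 1 reproduces all 21 entries of Cooper's Table 3. None of our proofs relies on his tabulated entries.

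## Selection That d-Separation Can Detect

Cooper also showed that selection can be detected when it depends directly on both $x$ and $y$. Let $A_1$ be the disconnected structure with arcs $w \to x$ and $y \leftarrow z$, and let $A_2, A_3, A_4$ be $G_1, G_2, G_3$. Let $B_j$ be $A_j$ with the arcs $x \to s \leftarrow y$ added. These are the eight structures in Tables 1 and 2 of [2].

Cooper distinguishes them by tabulating seven relationships for each. He notes that two relationships, the first two below, suffice for the structures $A_j$. One more suffices for all eight.

**Theorem 2** (implies Theorems 1 and 2 of [2])**.** The eight structures $A_j$ and $B_j$ are distinguished from one another by the answers to the following questions, where $s$ is also conditioned on when present:

1. Is $w$ d-separated from $y$ given $x$?
2. Is $z$ d-separated from $x$ given $y$?
3. Is $w$ d-separated from $z$ given no measured variable?

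**Proof** Every path from $w$ to $y$ begins with $w \to x$. If $w$ is the only parent of $x$, then $x$ is a noncollider on every such path and blocks it. Otherwise the structure contains $w \to x \leftarrow y$ or $w \to x \leftarrow h \to y$, and this path is not blocked given $x$, with or without $s$. So question 1 determines whether $x$ has two parents. By symmetry, question 2 does the same for $y$. These two facts determine $j$.

In $A_j$, either no path joins $w$ to $z$ or the only path contains a collider, so the answer to question 3 is yes. In $B_j$, the path $w \to x \to s \leftarrow y \leftarrow z$ is not blocked given $s$, so the answer is no. $\square$

Two yes-or-no questions cannot distinguish eight structures, so three is the minimum. As in [2], applying the theorem to data requires that the independence tests agree with d-separation.

## Networks with Additional Variables

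Up to the names of hidden nodes, each $G_i'$ arises from $G_i$ by replacing one arc $a \to b$ with

$$a \to s \leftarrow g \to b,$$

where $g$ is a new hidden node. The replaced arcs are $x \to y$, $y \to x$, and $h \to y$ respectively. This substitution is implicit in Cooper's examples. To our recollection, the same pattern stands in for an arc in the constructions of Carey et al. [1] and of Ferradini et al. [3], and we do not claim it as new. The following result gives a condition under which the argument of Theorem 1 applies to it in an arbitrary network.

**Theorem 3.** Let $a \to b$ be an arc of a network structure $G$, and suppose that $a$ and each of its ancestors have at most one parent. Form $G'$ by replacing this arc with $a \to s \leftarrow g \to b$, where $s$ and $g$ are new nodes. For all disjoint sets $T$, $U$, and $V$ of nodes of $G$, the set $V$ d-separates $T$ from $U$ in $G$ if and only if $V \cup \{s\}$ d-separates $T$ from $U$ in $G'$.

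**Proof** The replacement gives a one-to-one correspondence between paths in $G$ and paths in $G'$ that join nodes of $G$. Neither $s$ nor $g$ ever blocks such a path. The new segment leaves $a$ and enters $b$, as the old arc did, so every old node is a collider on both corresponding paths or on neither.

It remains to compare the descendants of an old collider $c$. Since $c$ has at least two parents, it is neither $a$ nor an ancestor of $a$ in $G$. In either graph, the first altered arc on a directed path from $c$ would have to start at $a$, which $c$ cannot reach by unaltered arcs. So $c$ has the same descendants in both graphs, and $s$ is not among them. Corresponding paths are therefore blocked by the same nodes. $\square$

The condition on parents cannot simply be dropped. If $G$ consists of $u \to a \leftarrow v$ and $a \to b$, then the empty set d-separates $u$ from $v$ in $G$, but $\{s\}$ does not d-separate them in $G'$.

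Cooper conjectured that measuring more variables can never distinguish $G_3$ from $G_3'$. Theorem 3 establishes a restricted form of one direction of this conjecture. Take any network that contains $G_3$ and in which $h$ has no parents, with any number of additional variables. Applying the theorem to the arc $h \to y$ gives a network in which $G_3'$ replaces $G_3$ and every d-separation relationship among the measured variables is unchanged. Thus d-separation information cannot rule out selection as an alternative to a parentless hidden common cause. We make no claim about the unrestricted conjecture.
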